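\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity of the One-to-many Gaussian Interference Channel Above an Explicit Power Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $K$-user Gaussian one-to-many interference channel with powers $P_i$ and arbitrary nonzero cross gains $h_i$, which may be weak, strong or mixed. Let $M=\max\{1,h_1^{-2},\dots,h_{K-1}^{-2}\}$. We determine the exact sum capacity, for every interferer power $P_K$, when each interfered user satisfies $1+P_i\ge 34Mh_i^2$. We determine the entire capacity region when each satisfies $1+P_i\ge(17M+16P_K)h_i^2$. Both are achieved by Gaussian Han-Kobayashi coding with one common message, with time-sharing in the case of the region. For $K\ge3$, under the first condition, we also find necessary and sufficient conditions for the schemes without power splitting to achieve sum capacity. The converses rest on an extension of Costa's concavity of entropy power to non-Gaussian added signals with a sufficiently large power budget.
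\end{abstract}

\section{Introduction}
Exact capacity results for the Gaussian interference channel (IC) come mostly from two situations. Either the interference is strong enough to be decoded \cite{Sato,HK}, or it is weak enough to be treated as noise \cite{AV,SKC}. In between, the Han-Kobayashi (HK) scheme \cite{HK} decodes part of the interference, and matching converses are hard to find.

In the one-to-many IC, a single transmitter interferes with $K-1$ otherwise isolated links. Constant-gap approximations of its capacity region were given in \cite{BPT,JWV}, and a sufficient condition for treating interference as noise to achieve sum capacity was given in \cite{AV}. Gnanasambandam, Chaluvadi and Bhashyam \cite{GCB} studied \emph{simple} HK schemes. These use full-power Gaussian inputs without time-sharing or power splitting, so that each receiver decodes all of the interference or none of it. They proved such schemes sum-rate optimal in two regimes \cite[Thms.~5 and 6]{GCB}, and the approach was carried to general $K$-user ICs in \cite{CMB}. Even for $K=3$, these results leave two regions open. In the first, both cross gains are weak but violate the condition of \cite{AV}. In the second, one gain is weak, the other is strong but not very strong, and the weak receiver is the bottleneck for decoding the interference. To our knowledge, the sum capacity in these regions has been known only approximately.

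The obstacle is an output entropy $h(X+V)$, where $X$ is the interfering codeword and $V$ is a desired signal plus noise. A good interfering code has layers and is far from Gaussian, and against a non-Gaussian $X$ the best $V$ need not be Gaussian \cite{AZ}. The same term appears in the two-user Z channel, where it was controlled at a corner point in \cite{PW} and bounded more generally in \cite{GN}. A Gaussian extremal inequality for it was conjectured in \cite{GNN} and examined in \cite{Liu}. The term is absent from the related problems in which the interfered users are replaced by disturbance constraints \cite{BE,BS}. Some restriction on the parameters is to be expected, since power control can help \cite{Noiseberg} and a counterexample to the general optimality of Gaussian HK coding has been reported \cite{Counter}.

In this paper, we solve the one-to-many IC for every $K$ and all nonzero cross gains, provided that the powers of the interfered users exceed explicit thresholds. Let $M=\max\{1,h_1^{-2},\dots,h_{K-1}^{-2}\}$.
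\begin{itemize}
\item If $1+P_i\ge34Mh_i^2$ for all $i<K$, the sum capacity is the maximum of an explicit function of the interferer's private power (Theorem~\ref{thm:sum}, whose hypothesis is weaker). For $K\ge3$, Corollary~\ref{cor:simple} then says exactly when a simple HK scheme is optimal. In the remaining cases power splitting is strictly better.
\item If $1+P_i\ge(17M+16P_K)h_i^2$ for all $i<K$, the entire capacity region is generated by $K-1$ explicit curves (Theorem~\ref{thm:region}).
\end{itemize}
The numerical constants do not depend on $K$. The results do not cover low powers, and Remark~\ref{rem:needed} shows that a condition relating the powers to the weaker gains cannot be avoided.

First, we write the rates of a two-layer HK scheme in closed form. Then we prove that the entropy power of $X+V$ lies below a tangent of Costa's concave curve \cite{Costa}, whenever the power budget of $V$ is large enough (Theorem~\ref{thm:ent}). The tangent may be taken at a noise level that has nothing to do with $V$. This lets us bound the output entropy at one receiver by the interference entropy at a \emph{different} receiver, which is what the converse needs when $K\ge3$.

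\section{Channel model in standard form}
The channel is real, with outputs
\[
y_i=x_i+h_ix_K+z_i\quad(1\le i\le K-1),\qquad y_K=x_K+z_K .
\]
Here $z_i\sim\mathcal N(0,1)$, $h_i\ne0$, and transmitter $i$ has average power constraint $P_i>0$. Logarithms are natural. We write $m=K-1$, $P=P_K$, and for $i\le m$
\begin{equation}
N_i=\frac1{h_i^2},\qquad T_i=\frac{1+P_i}{h_i^2},\qquad M_i=\max\{1,N_i\}.
\end{equation}
On the scale of $x_K$, receiver $i$ has noise power $N_i$, and its desired signal and noise together have power $T_i$. We label the users so that
\[
T_1\le T_2\le\dots\le T_m .
\]
We write $M_{(1)}\le\dots\le M_{(m)}=M$ for the $M_i$ in increasing order. We assume $T_1>1$, so that $M_i<T_i$ for all $i$. By Remark~\ref{rem:vs}, this loses no generality.

\section{Achievable rates for the two-layer HK scheme in simplified form}
Transmitter $K$ superimposes a private Gaussian codeword of power $q\in[0,P]$ on a common Gaussian codeword of power $P-q$. The common rate is chosen to be just decodable in noise of power $\tau\ge1$, with the private layer treated as additional noise. Define
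\begin{equation}
s=\frac{\tau+P}{\tau+q},\qquad \ell(u)=\min\{s(u+q),\,u+P\}.
\end{equation}
The first term of the minimum is active for $u\le\tau$ and the second for $u\ge\tau$.

\begin{theorem}\label{thm:ach}
For every $q\in[0,P]$ and $\tau\ge1$, the capacity region contains the vector $\mathbf R(q,\tau)$ with components
\begin{equation}\label{eq:rates}
R_K(q,\tau)=\frac12\log\ell(1),\qquad
R_i(q,\tau)=\frac12\log\frac{M_i\,\ell(T_i)}{N_i\,\ell(M_i)}\quad(i\le m).
\end{equation}
\end{theorem}
\begin{proof}
Take common rate $R_c=\frac12\log s$ and private rate $R_p=\frac12\log(1+q)$, and let the other users use full-power Gaussian codebooks. We apply the standard conditions for superposition coding with simultaneous nonunique decoding \cite[Chs.~5 and 6]{EK}, and pass to the closure. Receiver $K$ can decode because $s(1+q)\le1+P$. For receiver $i\le m$ there are three cases.

If $N_i>\tau$, it treats $x_K$ as noise and obtains $\frac12\log\frac{T_i+P}{N_i+P}$.

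If $1\le N_i\le\tau$, it decodes jointly with the common layer. This requires
\[
R_i\le\frac12\log\frac{T_i+q}{N_i+q},\qquad R_i+R_c\le\frac12\log\frac{T_i+P}{N_i+q}.
\]

If $N_i<1$, it decodes jointly with both layers. This requires
\begin{equation}\label{eq:all}
R_i\le\frac12\log\frac{T_i}{N_i},\qquad R_i+R_p\le\frac12\log\frac{T_i+q}{N_i},\qquad R_i+R_p+R_c\le\frac12\log\frac{T_i+P}{N_i},
\end{equation}
and the first condition is redundant because $T_i>1$.

In each case the largest admissible $R_i$ is the one in \eqref{eq:rates}.
\end{proof}

This is the Gaussian form of the scheme in \cite[Thm.~2]{GCB}, except that receivers with $|h_i|>1$ also use the private codebook.

\begin{remark}\label{rem:vs}
If $T_i\le1$ (very strong interference), the first condition in \eqref{eq:all} implies the other two. Such a user attains its point-to-point capacity for every $(q,\tau)$, and it disturbs nobody. It can therefore be set aside before the theorems below are applied.
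\end{remark}

\section{An entropy inequality}
For random vectors in $\mathbb R^n$ we use the normalized quantities
\[
\ip AB=\tfrac1n\E[A^{\mathsf T}B],\qquad \|A\|^2=\ip AA,\qquad \hh(A)=\tfrac2nh(A)-\log(2\pi e),\qquad \II(A;B)=\tfrac2nI(A;B).
\]
Thus $e^{\hh(A)}$ is the entropy power of $A$, and $\hh(A)\le\log\|A-\E A\|^2$.

Fix $X$ with $\|X\|<\infty$, and let $Z$ be an independent standard Gaussian vector. For $u>0$, let $H(u)=\hh(X+\sqrt uZ)$, and let $J(u)$ be the Fisher information of $X+\sqrt uZ$ divided by $n$. For $q\ge0$ define
\begin{equation}
D_q(u)=H(u)-\log(u+q),\qquad \Delta_q(u)=(u+q)-(u+q)^2J(u),\qquad d\mu_q(u)=\frac{du}{(u+q)^2}.
\end{equation}
As a guide, suppose that $X$ is a decodable codeword plus independent Gaussian noise of power $q$. Then $D_q/2$ is essentially the rate of the code, and $\Delta_q$ is essentially zero.

\begin{lemma}\label{lem:basic}
The function $\Delta_q$ is nondecreasing, and $D_q(b)=D_q(a)-\int_a^b\Delta_q\,d\mu_q$ for $0<a\le b$. Moreover $\Delta_0\ge0$. If $\|X\|^2\le P$, then $\Delta_P\le0$ and $D_P\le0$.
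\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{theorem}\label{thm:ent}
Let $V$ be independent of $X$, with $\|V\|^2\le T$, and suppose that $X+V$ has a density. Let $u>0$ and $q\ge0$.

(a) If $T\ge4u$, then $\hh(X+V)\le\log T+D_0(u)$.

(b) If $T+q\ge17(u+q)$, then
\begin{equation}\label{eq:ent}
\hh(X+V)\le\log(T+q)+D_q(u)-\Delta_q(u)\,\mu_q[u,T].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ent}.
\end{proof}

\begin{remark}
Let $\mathsf N(u)=e^{H(u)}$. The choice $q=1/J(u)-u$ makes $\Delta_q(u)=0$, and \eqref{eq:ent} becomes
\[
e^{\hh(X+V)}\le\mathsf N(u)+(T-u)\,\mathsf N'(u)\qquad\text{whenever }(T-u)J(u)\ge16 .
\]
For white Gaussian $V$, this follows from Costa's theorem that $\mathsf N$ is concave \cite{Costa}. Here $V$ is arbitrary, and it need not contain a Gaussian component of power $u$.
\end{remark}

\section{Capacity results}
Both converses start from the same bounds. Take a sequence of reliable codes with rates $(R_1,\dots,R_K)$. At blocklength $n$, let $X=\mathbf x_K^n$ and $V_i=(\mathbf x_i^n+\mathbf z_i^n)/h_i$. Then $V_i$ is independent of $X$, $\|V_i\|^2\le T_i$ and $\|X\|^2\le P$. Put $G_i=\hh(X+V_i)$.

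Fano's inequality gives $2R_K\le H(1)+\epsilon_n$ and $2R_i\le G_i-H(N_i)+\epsilon_n$, with $\epsilon_n\to0$. We omit $\epsilon_n$ from now on. Since $H(u)-\log u=\II(X;X+\sqrt uZ)$ is nonincreasing in $u$, we obtain
\begin{equation}\label{eq:fano}
2R_K\le H(1),\qquad 2R_i\le G_i-H(M_i)+\log\frac{M_i}{N_i}.
\end{equation}
The power constraints give
\begin{equation}\label{eq:power}
G_i\le\log(T_i+P).
\end{equation}

Call $q\in[0,P]$ \emph{stationary} for a differentiable function $F$ if $F'(q)>0$ implies $q=P$, and $F'(q)<0$ implies $q=0$. For such a $q$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:kkt}
\Delta_q(u)\,F'(q)\le0\qquad\text{for all }u>0 .
\end{equation}

\subsection{Sum capacity}
Take $\tau=T_m$, so that every receiver can decode the common layer. The sum of the rates in \eqref{eq:rates} is then
\begin{equation}\label{eq:S}
S(q)=\frac12\log(1+q)+\frac12\log\frac{T_m+P}{T_m+q}+\frac12\sum_{i=1}^m\log\frac{1+P_i+h_i^2q}{1+\min\{1,h_i^2\}\,q}.
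\end{equation}

\begin{theorem}\label{thm:sum}
Consider the Gaussian one-to-many IC with $K\ge3$ users and any $P_K$. If
\begin{equation}\label{eq:sumcond}
T_i\ge34\,M_{(i+1)},\qquad 1\le i\le m-1,
\end{equation}
then the sum capacity is
\begin{equation}\label{eq:csum}
C_{\rm sum}=\max_{0\le q\le P}S(q),
\end{equation}
and the maximizer $q^*$ is unique. If $|h_j|\ge1$ for some $j$, then $34$ can be replaced by $4$ in \eqref{eq:sumcond}, and in this case $q^*=0$, so that
\[
C_{\rm sum}=\frac12\sum_{i=1}^m\log(1+P_i)+\min_{i\le m}\frac12\log\Big(1+\frac{h_i^2P_K}{1+P_i}\Big).
\]
\end{theorem}
\begin{proof}
Achievability is Theorem~\ref{thm:ach}. We next locate $q^*$. Rewrite \eqref{eq:S} as
\begin{equation}\label{eq:S2}
2S(q)=\log(1+q)+\sum_{i<m}\log(T_i+q)+\log(T_m+P)-\sum_{i\le m}\log(M_i+q)+\sum_{i\le m}\log\frac{M_i}{N_i}.
\end{equation}
Differentiating,
\begin{equation}\label{eq:Sp}
2S'(q)=\mu_q[1,M_{(1)}]-\sum_{i<m}\mu_q[M_{(i+1)},T_i].
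\end{equation}
As a function of $q$, the ratio $(M_{(1)}+q)/(u+q)$ decreases if $u<M_{(1)}$ and increases if $u>M_{(1)}$. Hence $(M_{(1)}+q)^2S'(q)$ is strictly decreasing on $[0,\infty)$. So $S'$ changes sign at most once, from positive to negative, and $q^*$ is unique.

Let $q_0=\frac{17}{16}M_{(2)}$. For $0\le q\le q_0$, condition \eqref{eq:sumcond} gives $T_i\ge17M_{(i+1)}+16q$, that is,
\begin{equation}\label{eq:ok}
T_i+q\ge17\,(M_{(i+1)}+q),\qquad i<m.
\end{equation}
Keep only the term $i=1$ of the sum in \eqref{eq:Sp}, and use \eqref{eq:ok} and $M_{(1)}\le M_{(2)}$. This gives
\[
2S'(q_0)<\frac1{q_0}-\Big(1+\frac{16}{17}\Big)\frac1{M_{(2)}+q_0}=0 .
\]
Thus $q^*\le q_0$, and \eqref{eq:ok} holds at $q=q^*$.

For the converse, let $q=q^*$ and add the bounds \eqref{eq:fano}. Bound $G_m$ by \eqref{eq:power}. For $i<m$, bound $G_i$ by Theorem~\ref{thm:ent}(b) with $T=T_i$ and $u=M_{(i+1)}$. The terms $D_q(M_{(i+1)})$ cancel, and by \eqref{eq:S2} we are left with
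\begin{align*}
2\sum_{i=1}^KR_i&\le2S(q)+D_q(1)-D_q(M_{(1)})-\sum_{i<m}\Delta_q(M_{(i+1)})\,\mu_q[M_{(i+1)},T_i]\\
&\overset{(a)}\le2S(q)+\Delta_q(M_{(1)})\Big(\mu_q[1,M_{(1)}]-\sum_{i<m}\mu_q[M_{(i+1)},T_i]\Big)\\
&\overset{(b)}=2S(q)+2\Delta_q(M_{(1)})S'(q)\\
&\overset{(c)}\le2S(q),
\end{align*}
where (a) follows from Lemma~\ref{lem:basic}, (b) from \eqref{eq:Sp}, and (c) from \eqref{eq:kkt}.

Finally, suppose that some $|h_j|\ge1$ and that $T_i\ge4M_{(i+1)}$ for $i<m$. Then $M_{(1)}=1$, so $S'<0$ by \eqref{eq:Sp} and $q^*=0$. Repeat the converse with $q=0$, using Theorem~\ref{thm:ent}(a) in place of (b). The result is $2\sum_iR_i\le2S(0)+D_0(1)-D_0(M_{(1)})=2S(0)$.
\end{proof}

\begin{corollary}\label{cor:simple}
Let $K\ge3$ and assume \eqref{eq:sumcond}.

(i) Treating interference as noise at every receiver achieves sum capacity if and only if
\begin{equation}\label{eq:tin}
\sum_{i\le m}\frac{1+P}{M_i+P}\le1+\sum_{i<m}\frac{1+P}{T_i+P}.
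\end{equation}

(ii) The simple HK scheme in which every receiver decodes the interference achieves sum capacity if and only if
\begin{equation}\label{eq:dec}
\sum_{i\le m}\min\{1,h_i^2\}\ge1+\sum_{i<m}\frac{h_i^2}{1+P_i}.
\end{equation}

(iii) If neither condition holds, then $0<q^*<P$ and no simple HK scheme achieves sum capacity.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Table~\ref{tab} lists these results for three users. As an example, let $h_1^2=h_2^2=0.1$ and $P_1=P_2=P_3=100$. Then $q^*=8090/991$ and the sum capacity is about $7.47$ bits. The best simple HK scheme achieves about $6.73$ bits.

\begin{table}[h]
\renewcommand{\arraystretch}{2}
\centering
\begin{tabular}{|l|l|l|}
\hline
Optimal strategy & Channel conditions & Private power\\ \hline
Treat as noise & $\frac1{M_1+P}+\frac1{M_2+P}\le\frac1{1+P}+\frac1{T_1+P}$ & $q^*=P$\\ \hline
Decode at both receivers & $\frac1{M_1}+\frac1{M_2}\ge1+\frac1{T_1}$ & $q^*=0$\\ \hline
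Split the power & otherwise & $\frac1{M_1+q^*}+\frac1{M_2+q^*}=\frac1{1+q^*}+\frac1{T_1+q^*}$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{The 3-user channel with $T_2\ge T_1\ge34\max\{M_1,M_2\}$. The sum capacity is $S(q^*)$.}
\label{tab}
\end{table}

\begin{remark}
For weak gains, the condition of \cite[Thm.~5]{AV} is \eqref{eq:tin} without the sum on the right. Under \eqref{eq:sumcond}, the exact noisy interference regime is therefore strictly larger. In \cite[Thm.~6]{GCB}, decoding at all receivers is shown to be optimal when the bottleneck receiver, here receiver $m$, has $|h_m|\ge1$. Condition \eqref{eq:dec} can hold even when every cross gain is weak.
\end{remark}

\begin{remark}
Suppose that all cross gains have the same magnitude $h$. For $h\le1$, condition \eqref{eq:sumcond} holds if $P_i\ge33$ for all $i<K$. The case $h\ge1$ is covered by \cite[Thms.~5 and 6]{GCB}. Hence the sum capacity with equal gains is now known for all $h$, $K$ and $P_K$ once the interfered users have an SNR of at least $15.2$~dB.
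\end{remark}

\begin{remark}\label{rem:needed}
Large powers alone do not suffice for \eqref{eq:csum}. The formula fails for $K=3$, $h_1=1$ and $h_2^{-2}\ge1+P_1$, whatever the powers. In particular, the constants $34$ and $4$ in Theorem~\ref{thm:sum} cannot be replaced by $1$. See Appendix~\ref{app:needed}.
\end{remark}

\subsection{Capacity region}
Let $\mathcal C$ be the capacity region. Let $\mathcal R$ be the set of nonnegative vectors that are dominated, coordinate by coordinate, by a convex combination of the points
\[
\mathbf R(q,T_k),\qquad 0\le q\le P,\quad 1\le k\le m .
\]

\begin{theorem}\label{thm:region}
Consider the Gaussian one-to-many IC with $K\ge2$ users.

(a) If $T_1\ge17M+16P$, then $\mathcal C=\mathcal R$.

(b) Let $P$ be arbitrary, let $\lambda_1,\dots,\lambda_K\ge0$, and put $\Lambda=\sum_{i\le m}\lambda_i$. Suppose that $\Lambda\le\lambda_K$, or that
\[
\Lambda>\lambda_K\quad\text{and}\quad T_1\ge\frac{17M\Lambda}{\Lambda-\lambda_K}.
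\]
Then $\boldsymbol\lambda\cdot\mathbf R=\sum_{i=1}^K\lambda_iR_i$ has the same maximum over $\mathcal C$ and over $\mathcal R$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ach} and time-sharing give $\mathcal R\subseteq\mathcal C$. The set $\mathcal R$ is compact, convex and closed under lowering coordinates, so it is determined by its maxima for nonnegative weights. For both parts, it thus suffices to fix $\boldsymbol\lambda$ and bound $\boldsymbol\lambda\cdot\mathbf R$ on $\mathcal C$ by its value at a point of $\mathcal R$.

\emph{Case 1} ($\Lambda\le\lambda_K$): By \eqref{eq:fano} and \eqref{eq:power},
\[
2\boldsymbol\lambda\cdot\mathbf R\le2\boldsymbol\lambda\cdot\mathbf R(P,T_m)+\lambda_KD_P(1)-\sum_{i\le m}\lambda_iD_P(M_i).
\]
By Lemma~\ref{lem:basic}, $D_P$ is nonpositive and nondecreasing. The terms containing $D_P$ therefore add up to at most $(\lambda_K-\Lambda)D_P(1)\le0$.

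\emph{Case 2} ($\Lambda>\lambda_K$): All sums in this case run over indices at most $m$. Let $k$ be the largest index with $\sum_{i\ge k}\lambda_i>\lambda_K$. Split $\lambda_i=a_i+b_i$ into nonnegative parts such that
\[
b_i=0\ \ (i<k),\qquad a_i=0\ \ (i>k),\qquad \sum_ib_i=\lambda_K .
\]
Then
\begin{equation}\label{eq:bal}
\lambda_K+\sum_ia_i-\Lambda=0 .
\end{equation}

Let $F(q)=\boldsymbol\lambda\cdot\mathbf R(q,T_k)$. In \eqref{eq:rates} we have $\ell(T_i)=s(T_i+q)$ if $a_i>0$, and $\ell(T_i)=T_i+P$ if $b_i>0$. Also $\ell(M_i)=s(M_i+q)$, because $M<T_1$. The terms in $\log s$ cancel by \eqref{eq:bal}, so
\begin{equation}\label{eq:F}
2F(q)=\lambda_K\log(1+q)+\sum_i\Big[a_i\log(T_i+q)+b_i\log(T_i+P)-\lambda_i\log(M_i+q)+\lambda_i\log\frac{M_i}{N_i}\Big].
\end{equation}
Using \eqref{eq:bal} again,
\begin{equation}\label{eq:Fp}
2F'(q)=-\int_1^\infty w\,d\mu_q,\qquad w(u)=\sum_ia_i\mathbf 1\{u<T_i\}-\sum_i\lambda_i\mathbf 1\{u<M_i\}.
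\end{equation}
The function $w$ is nondecreasing on $[1,M]$ and nonnegative on $[M,\infty)$. Hence there is $u_0\in[1,M]$ such that $w\le0$ on $[1,u_0)$ and $w\ge0$ on $[u_0,\infty)$.

We claim that $F$ has a stationary point $q$ with
\begin{equation}\label{eq:ok2}
T_1+q\ge17(M+q).
\end{equation}
Under the hypothesis of (a), any maximizer of $F$ on $[0,P]$ will do. Under that of (b), put $g=\frac{16}{17}(\Lambda-\lambda_K)$ and $q_0=\lambda_KM/g$. The hypothesis reads $T_1\ge17M+16q_0$, so \eqref{eq:ok2} holds on $[0,q_0]$. By \eqref{eq:F},
\[
2F'(q_0)\le\frac{\lambda_K}{1+q_0}-\frac{\lambda_K+g}{M+q_0}=\frac{\lambda_K}{1+q_0}-\frac gM\le0 .
\]
A maximizer of $F$ on $[0,\min\{P,q_0\}]$ is therefore stationary, which proves the claim.

Fix this $q$, and let $\bar\Delta(u)=\Delta_q(\min\{u,M\})$. Lemma~\ref{lem:basic} and Theorem~\ref{thm:ent}(b), the latter with $u=M$ and $T=T_i$, give
\begin{align}
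H(M_i)&=\log(M_i+q)+D_q(1)-\int_1^{M_i}\bar\Delta\,d\mu_q,\nonumber\\
G_i&\le\log(T_i+q)+D_q(1)-\int_1^{T_i}\bar\Delta\,d\mu_q.\label{eq:Gi}
\end{align}
Add the bounds \eqref{eq:fano} with weights $\boldsymbol\lambda$. Bound $a_iG_i$ by \eqref{eq:Gi} and $b_iG_i$ by \eqref{eq:power}. The coefficient of $D_q(1)$ vanishes by \eqref{eq:bal}, and we get
\begin{align*}
2\boldsymbol\lambda\cdot\mathbf R&\le2F(q)-\int_1^\infty w\,\bar\Delta\,d\mu_q\\
&\overset{(a)}\le2F(q)-\Delta_q(u_0)\int_1^\infty w\,d\mu_q\\
&\overset{(b)}=2F(q)+2\Delta_q(u_0)F'(q)\\
&\overset{(c)}\le2F(q).
\end{align*}
Step (a) holds because $\bar\Delta$ is nondecreasing, so that $w(u)\,(\bar\Delta(u)-\Delta_q(u_0))\ge0$ for all $u\ge1$. Step (b) is \eqref{eq:Fp}, and (c) is \eqref{eq:kkt}.
\end{proof}

\section{Conclusions}
We found the sum capacity of the $K$-user Gaussian one-to-many IC under condition \eqref{eq:sumcond}, and its capacity region when $T_1\ge17M+16P_K$. For any fixed nonzero gains and interferer power, both conditions hold once the other powers are large enough. In these regimes one common message and Gaussian codebooks suffice, however many receivers there are. Under \eqref{eq:sumcond} with $K\ge3$, the simple HK schemes achieve sum capacity exactly when \eqref{eq:tin} or \eqref{eq:dec} holds. We have not optimized the constants. The remaining cases below these thresholds, where power control can be strictly better, are not settled here.

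\begin{thebibliography}{99}
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{AV} V. S. Annapureddy and V. V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{SKC} X. Shang, G. Kramer, and B. Chen, ``New outer bounds on the capacity region of Gaussian interference channels,'' arXiv:0801.2185, 2008.
\bibitem{BPT} G. Bresler, A. Parekh, and D. N. C. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
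\bibitem{JWV} A. Jovi\v{c}i\'c, H. Wang, and P. Viswanath, ``On network interference management,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GCB} A. Gnanasambandam, R. Chaluvadi, and S. Bhashyam, ``On the sum capacity of many-to-one and one-to-many Gaussian interference channels,'' arXiv:1701.04971, 2017.
\bibitem{CMB} R. Chaluvadi, B. Madhuri, and S. Bhashyam, ``Channel conditions for the optimality of interference decoding schemes for K-user Gaussian interference channels,'' arXiv:1901.05153, 2019.
\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
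\bibitem{GNN} A. Gohari, C. Nair, and D. Ng, ``An information inequality motivated by the Gaussian Z-interference channel,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{Liu} J. Liu, ``Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels,'' arXiv:2209.00163, 2022.
\bibitem{BE} B. Bandemer and A. El Gamal, ``Communication with disturbance constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Noiseberg} M. H. M. Costa, ``Noisebergs in Z Gaussian interference channels,'' in \emph{Proc. Information Theory and Applications Workshop}, 2011.
\bibitem{Counter} ``A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding,'' arXiv:2612.24778, 2026.
\bibitem{Costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
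\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Fission} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, ``Data fission: Splitting a single data point,'' arXiv:2112.11079, 2021.
\bibitem{GengNair} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
Let $Z_0$ and $Z$ be standard Gaussian vectors, independent of each other and of $X$, and let $W=X+\sqrt uZ_0$. For a vector $Y$ with smooth positive density $p_Y$, write $\omega_Y=-\nabla\log p_Y(Y)$. Thus $J(u)=\|\omega_W\|^2$. We use two standard identities, valid whenever $\|X\|<\infty$ (see, e.g., \cite{GSV}). They are de Bruijn's identity $H'(u)=J(u)$ and Tweedie's formula $\E[W-X\mid W]=u\,\omega_W$.

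The first gives $D_q'(u)=-\Delta_q(u)/(u+q)^2$, which is the integral formula of the lemma. The second gives
\begin{equation}\label{eq:tw}
\ip W{\omega_W}=1,\qquad \|X-\E[X\mid W]\|^2=u-u^2J(u).
\end{equation}
Hence $\Delta_0\ge0$. If $\|X\|^2\le P$, then $\|W\|^2\le u+P$. This gives $D_P\le0$, and by Cauchy--Schwarz $J(u)\ge1/(u+P)$, which is $\Delta_P\le0$.

For monotonicity, let $Y=W+tZ$ with $t$ real. Given $X$ and the total noise $Y-X$, the conditional means of $Z_0$ and $Z$ are $\sqrt u\,(Y-X)/(u+t^2)$ and $t\,(Y-X)/(u+t^2)$. Tweedie's formula for $Y$ then gives $\E[Z_0\mid Y]=\sqrt u\,\omega_Y$ and $\E[Z\mid Y]=t\,\omega_Y$. Since $\sqrt u\,\omega_W=\E[Z_0\mid W]$ and $Z_0\to W\to Y$ is a Markov chain, we have
\begin{equation}\label{eq:proj}
\E[\omega_W\mid Y]=\omega_Y,\qquad \E[Z\mid Y]=t\,\omega_Y .
\end{equation}
Put $r=u+q$ and define
\begin{equation}\label{eq:C}
C=W-r\,\omega_W,\qquad C_Y=Y-(r+t^2)\,\omega_Y .
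\end{equation}
By \eqref{eq:tw}, $\|C\|^2=\|X\|^2-q-\Delta_q(u)$, and likewise $\|C_Y\|^2=\|X\|^2-q-\Delta_q(u+t^2)$. Together with \eqref{eq:proj}, this yields
\begin{equation}\label{eq:mart}
\E[C\mid Y]=C_Y,\qquad \|C-C_Y\|^2=\Delta_q(u+t^2)-\Delta_q(u).
\end{equation}
So $\Delta_q$ is n$\vphantom{x}$ondecreasing. \qed

\subsection{Proof of Theorem \ref{thm:ent}}\label{app:ent}
We keep the notation of Appendix~\ref{app:basic}. We may assume that $\E V=0$, and all auxiliary variables are generated independently of $V$.

Two elementary bounds are used in both parts. First, let $U$ be any side information about $X$, and let $\hat X$ be a function of $U$. Then
\begin{equation}\label{eq:genie}
\hh(X+V)\le\II(X;U)+\log\big(T+\|X-\hat X\|^2\big).
\end{equation}
Indeed, $I(X+V;U)\le I(X;U)$, and $h(X+V\mid U)$ is at most the entropy of a white Gaussian vector of power $\|X-\hat X+V\|^2$.

Second, let $G$ be standard Gaussian and let $\Phi$ be a square-integrable function of an observation $O$. For every real $\theta$,
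\begin{equation}\label{eq:corr}
\II(G;O)\ge-\log\|G-\theta\Phi\|^2\ge1-\|G-\theta\Phi\|^2=2\theta\ip G\Phi-\theta^2\|\Phi\|^2 .
\end{equation}

\medskip\noindent\emph{Part (a).}
Draw $U$ from the conditional law of $X$ given $W$, conditionally independently of $X$. Let $\delta=\|X-\E[X\mid W]\|^2$. Then $\|U-X\|^2=2\delta$, $\ip W{U-X}=0$ and $\ip X{U-X}=-\delta$. It follows that $\sqrt u\,\ip{Z_0}{U-X}=\delta$. By \eqref{eq:corr} with $\theta=1/(2\sqrt u)$,
\[
\II(W;U\mid X)=\II(Z_0;U,X)\ge\frac\delta{2u}.
\]
Now $X\to W\to U$ is a Markov chain, and $\II(W;U)=\II(W;X)=D_0(u)$. Hence $\II(X;U)\le D_0(u)-\delta/(2u)$. Taking $\hat X=U$ in \eqref{eq:genie} gives
\[
\hh(X+V)\le\log T+D_0(u)+\delta\Big(\frac2T-\frac1{2u}\Big),
\]
and the last term is nonpositive when $T\ge4u$.

\medskip\noindent\emph{Part (b).}
Here the side information must reveal the common layer of a superposition code and nothing about its private layer, without assuming that $X$ has layers. We use two observations in which one Gaussian vector appears with opposite signs. Such observations of a Gaussian vector can be made independent. This classical fact also underlies data fission \cite{Fission} and the rotation argument of \cite{GengNair}.

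\emph{Step 1: The two observations.}
Write $D=D_q$ and $\Delta=\Delta_q$. Put $\alpha=4r/3$ and $\beta=3r/4$, so that $\sqrt{\alpha\beta}=r$. Let
\[
A=W+\sqrt\alpha\,Z,\qquad B=W-\sqrt\beta\,Z,\qquad r_A=r+\alpha=\frac{7r}3,\qquad r_B=r+\beta=\frac{7r}4 .
\]
Define $C_A$ and $C_B$ by \eqref{eq:C}, and set $e_A=C-C_A$ and $e_B=C-C_B$. Let
\[
b=\|e_B\|^2,\qquad x=\ip{e_A}{e_A-e_B},\qquad L=\|e_A\|^2+\|C_A-C_B\|^2=b+2x .
\]
By \eqref{eq:mart}, $b=\Delta(u+\beta)-\Delta(u)$ and $\|e_A\|^2=\Delta(u+\alpha)-\Delta(u)\ge b$. Thus $x\ge0$ by Cauchy--Schwarz.

Since $e_A$ is orthogonal to $C_A$, we have $x=\ip{e_A}{C_B}$. Moreover,
\[
e_A=r_A\omega_A-(r\,\omega_W+\sqrt\alpha\,Z),\qquad
\E[r\,\omega_W+\sqrt\alpha\,Z\mid B]=(r-\sqrt{\alpha\beta}\,)\,\omega_B=0,
\]
where the second identity uses \eqref{eq:proj}. Therefore
\begin{equation}\label{eq:x}
x=r_A\ip{\omega_A}{C_B}.
\end{equation}

\emph{Step 2: The side information and its estimation error.}
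Draw $U$ from the conditional law of $B$ given $A$, conditionally independently of $(X,Z_0,Z)$. Then $(A,U)$ has the law of $(A,B)$, and $X\to W\to A\to U$ is a Markov chain. Let $\hat X$ be the same function of $U$ as $C_B$ is of $B$.

Put $v=u+\alpha$, so that $r_A=v+q$. Tweedie's formula gives $\E[X\mid A,U]=A-v\,\omega_A=C_A+q\,\omega_A$. By \eqref{eq:tw}, $\ip{\omega_A}{C_A}=1-r_AJ(v)$. Using \eqref{eq:tw} and \eqref{eq:x},
\begin{align}
\|X-\hat X\|^2&=v-v^2J(v)+\|q\,\omega_A+C_A-C_B\|^2\nonumber\\
&=v-v^2J(v)+q^2J(v)+2q\Big(1-r_AJ(v)-\frac x{r_A}\Big)+\|C_A-C_B\|^2\nonumber\\
&=q+\Delta(v)-\frac{2qx}{r_A}+\|C_A-C_B\|^2\nonumber\\
&\le q+\Delta(u)+L .\label{eq:dist}
\end{align}

\emph{Step 3: The information in $U$.}
By the Markov chain,
\begin{equation}\label{eq:chain}
\II(X;U)\le\II(W;U)=\II(A;B)-\II(A;U\mid W).
\end{equation}

The pair $(A,B)$ is an invertible linear image of the independent pair $(W,Z)$. Its Jacobian per coordinate is $\sqrt\alpha+\sqrt\beta$, and $(\sqrt\alpha+\sqrt\beta)^2=r_Ar_B/r$. Hence
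\[
\II(A;B)=H(u+\alpha)+H(u+\beta)-H(u)-\log\frac{r_Ar_B}r=D(u+\alpha)+D(u+\beta)-D(u).
\]
We have $\Delta\ge\Delta(u)$ on $[u,u+\beta]$ and $\Delta\ge\Delta(u)+b$ on $[u+\beta,u+\alpha]$. Lemma~\ref{lem:basic} thus gives
\begin{align}
\II(A;B)&\le D(u)-\Delta(u)\Big(\frac2r-\frac1{r_A}-\frac1{r_B}\Big)-b\Big(\frac1{r_B}-\frac1{r_A}\Big)\nonumber\\
&=D(u)-\frac{\Delta(u)}r-\frac b{7r}.\label{eq:IAB}
\end{align}

Next, $\II(A;U\mid W)=\II(Z;U,W)$. Apply \eqref{eq:corr} to $\Phi=\hat X-C$, which is a function of $(U,W)$. Since $\E[e_A\mid A,U]=0$, we have $\|\Phi\|^2=\|e_A\|^2+\|\hat X-C_A\|^2=L$. Since $Z$ is independent of $C$, \eqref{eq:proj} and \eqref{eq:x} give
\[
\ip Z\Phi=\ip{\E[Z\mid A]}{\hat X}=\sqrt\alpha\,\ip{\omega_A}{C_B}=\frac{\sqrt\alpha\,x}{r_A}.
\]
Choose $\theta=\sqrt\alpha/(2r_A)$, and note that $\alpha/r_A^2=12/(49r)$ and $x=(L-b)/2$. Then
\begin{equation}\label{eq:gain}
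\II(A;U\mid W)\ge\frac\alpha{r_A^2}\Big(x-\frac L4\Big)=\frac{3L-6b}{49r}.
\end{equation}
Substituting \eqref{eq:IAB} and \eqref{eq:gain} into \eqref{eq:chain},
\begin{equation}\label{eq:info}
\II(X;U)\le D(u)-\frac{\Delta(u)}r-\frac{3L+b}{49r}.
\end{equation}

\emph{Step 4: Conclusion.}
Insert \eqref{eq:dist} and \eqref{eq:info} into \eqref{eq:genie}, and bound the logarithm by its tangent at $T+q$. As $b\ge0$,
\[
\hh(X+V)\le\log(T+q)+D(u)-\Delta(u)\Big(\frac1r-\frac1{T+q}\Big)-L\Big(\frac3{49r}-\frac1{T+q}\Big).
\]
The first parenthesis equals $\mu_q[u,T]$. The second is positive because $T+q\ge17r>49r/3$. Since $L\ge0$, this proves \eqref{eq:ent}. \qed

\subsection{Proof of Corollary \ref{cor:simple}}\label{app:cor}
By \eqref{eq:S2}, condition \eqref{eq:tin} says that $S'(P)\ge0$, and \eqref{eq:dec} says that $S'(0)\le0$. The sign pattern of $S'$ found in the proof of Theorem~\ref{thm:sum} makes these equivalent to $q^*=P$ and $q^*=0$, respectively.

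Treating interference as noise has sum rate at most $S(P)$, with equality if all $|h_i|\le1$. If $q^*=P$, then all $|h_i|<1$ by the last part of Theorem~\ref{thm:sum}. Since $q^*$ is unique, this proves (i). Decoding the interference at every receiver has best sum rate $S(0)$, by \eqref{eq:all} with $q=0$ (see also \cite[Cor.~4]{GCB}). This proves (ii).

For (iii), it suffices to show that no simple HK scheme exceeds $\max\{S(0),S(P)\}$. By continuity we may assume $R_K>0$. Write $e^{2R_K}=s=1+P/\tau$ with $\tau\ge1$, and let $\ell(u)=\min\{su,u+P\}$.

A receiver that decodes the interference has $e^{2R_i}\le\ell(T_i)/(sN_i)$. A receiver that treats it as noise has $e^{2R_i}\le(T_i+P)/(N_i+P)$. Both bounds are at most $\ell(T_i)/\ell(N_i)$, the second because $\ell(u)/(u+P)$ is nondecreasing. As $\ell(u)=su$ for $u\le1$, it follows that the rates are dominated by $\mathbf R(0,\tau)$.

The sum of the components of $\mathbf R(0,\tau)$ is a continuous, piecewise affine function of $\frac12\log s$, with slope
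\[
1+\#\{i:T_i<\tau\}-\#\{i:M_i<\tau\}.
\]
This slope is $1$ for $\tau<M_{(1)}$ and for $\tau>T_m$. In between it is at most $0$, because $T_j<\tau$ implies $M_{(j+1)}<\tau$ for $j<m$. Since $s$ decreases in $\tau$, the sum is largest at $\tau=1$ or at $\tau=T_m$. Its values there are $S(P)$ and $S(0)$. \qed

\subsection{Regarding Remark \ref{rem:needed}}\label{app:needed}
Let $K=3$, $h_1=1$ and $N_2\ge1+P_1=T_1$. By \eqref{eq:S2}, $2S(q)=\log(T_1+q)-\log(N_2+q)+\log(T_2+P)$, which is nondecreasing in $q$. The right side of \eqref{eq:csum} is therefore
\[
S(P)=\frac12\log(1+P_1+P)+\frac12\log\frac{T_2+P}{N_2+P}.
\]
This is the sum rate of treating interference as noise.

Now use that scheme with powers $(P+\eta,P_1-\eta)$ for half of the time and $(P-\eta,P_1+\eta)$ for the other half, where $0<\eta<\min\{P,P_1\}$. The first term does not change. The second is strictly convex in $P$, so its average increases. Hence $C_{\rm sum}>\max_qS(q)$.

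\end{document}
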